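# A SHORT PROOF OF CONSISTENT VARIABLE SELECTION IN ADDITIVE MODELS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Xue (2009) showed that SCAD-penalized polynomial splines estimate an additive regression function at the usual spline rate and, for a suitable tuning parameter, remove its zero components with probability tending to one. We give a short, elementary proof whose only quoted result is the classical error bound for spline approximation. The main step is a lower bound for the empirical norm, which we obtain from a second moment calculation on resampled data, without matrix concentration inequalities. We assume a fixed number of covariates, a design density bounded above and away from zero, bounded conditional variance, smooth components, and quasi-uniform knots with mesh $h\to0$ and $nh/\log n\to\infty$. The conclusions hold for the global minimizer of the penalized criterion.

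*Key words and phrases:* Empirical norm, oracle property, polynomial spline, randomized Kaczmarz iteration, SCAD.

## 1. Introduction

An additive model describes a regression function by one curve per covariate, so selecting variables means deciding which curves vanish. Xue (2009) did this by applying the SCAD penalty of Fan and Li (2001) to the empirical norms of spline components. The main result of that paper has two parts, its Theorems 2 and 3. If the tuning parameter tends to zero, some local minimizer attains the convergence rate of unpenalized splines. If it tends to zero more slowly than that rate, the minimizer is also sparse.

The published proof compares values of the criterion on a sphere around the true function. It rests on three supplementary lemmas: the $L_2$ rate of least squares splines, the uniform convergence of empirical to theoretical norms, and a bound on the components of an additive function in terms of their sum. Results of these types go back to Stone (1985) and Huang (1998).

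Other ways of handling the penalty are known. Kim, Choi and Oh (2008) verify, in linear models, that the oracle estimator is a local minimizer. This needs a lower bound on the tuning parameter, so it does not give the first part of Xue's result. Xie and Huang (2009) treat the global SCAD minimizer in partially linear models, and Wang, Li and Huang (2008) and Xue and Qu (2012) study bounded group penalties in varying-coefficient models. We borrow from this literature the idea of deriving consistency from the boundedness of the penalty, and then using its flatness.

However the penalty is handled, one must show that an additive spline cannot be small at the data points and large in $L_2$. This is the real difficulty. Estimating the Gram matrix entry by entry suffices when the mesh $h$ satisfies $nh^2\to\infty$, but Xue's argument allows $nh/\log^2n\to\infty$. The shortest treatment of that range known to us is that of Cohen, Davenport and Leviatan (2013). They invoke the matrix Chernoff inequality, whose proofs by Ahlswede and Winter (2002) and Tropp (2012) rest on the Golden–Thompson inequality and Lieb's concavity theorem, respectively. Alternatives use symmetrization and the noncommutative Khintchine inequality (Rudelson (1999)), or empirical process bounds and Talagrand's inequality (Wahl (2014)).

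Here we replace these tools by a direct calculation. We attach a contraction to each observation and apply about $n/2$ of them, drawn with replacement. At least half of the observations are unused at every step, so the product is small in mean square. Given the data, its mean is a power of one symmetric matrix, and this bounds the Gram matrix from below. The one-step estimate is the one used for the randomized Kaczmarz method (Strohmer and Vershynin (2009)). The distinction between new and repeated steps is familiar from trace calculations for random graphs (Broder and Shamir (1987)). The resulting bound is a known case of the matrix Chernoff inequality, with a worse constant, but we have not seen this proof of it.

After this step, the rate follows from one inequality used twice, and sparsity from shrinking one component. We need no sphere argument, no stability theorem for B-splines, and no separate theory of least squares splines.

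Sections 2 and 3 set up the model and the estimator. Section 4 states the assumptions and results, and Section 5 gives two examples. The Appendix contains all proofs.

## 2. The Model

Let $(\mathbf X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(\mathbf X,Y)$, where $\mathbf X=(X_1,\dots,X_d)^T$ takes values in $\mathcal X=[0,1]^d$. Neither $d$ nor the law of $(\mathbf X,Y)$ depends on $n$. For a function $g$ on $\mathcal X$, put

$$E_n(g)=\frac1n\sum_{i=1}^ng(\mathbf X_i),\qquad \|g\|_n^2=E_n(g^2),\qquad \|g\|^2=E\{g^2(\mathbf X)\},\qquad \|g\|_\infty=\sup_{\mathcal X}|g|,$$

and let $\langle\cdot,\cdot\rangle_n$ be the inner product of $\|\cdot\|_n$. In empirical norms we identify a function with its vector of values at the data, and write $Y$ for the vector of responses.

The regression function is

$$m_0(\mathbf x)=E(Y\mid\mathbf X=\mathbf x)=\sum_{l=1}^d\alpha_{l0}(x_l),\qquad E\{\alpha_{l0}(X_l)\}=0. \tag{2.1}$$

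We number the covariates so that $\|\alpha_{l0}\|>0$ for $l\le s$ and $\alpha_{l0}=0$ for $l>s$. As in Xue (2009), the intercept is taken to be zero. Adding a constant to $Y$ would not change any of the estimators below.

## 3. Penalized Polynomial Spline Estimation

### 3.1. The estimators

Fix $p\ge1$. For each $l$, nonrandom knots divide $[0,1]$ into intervals, which we call *cells*. Let $h$ be the greatest cell length over all coordinates. Let $\varphi_l$ be the space of $C^{p-1}$ functions of $x_l$ that are polynomials of degree at most $p$ on each cell, and define

$$\mathcal M_n=\Big\{g=\sum_{l=1}^dg_l:\ g_l\in\varphi_l,\ E_n(g_l)=0\Big\}.$$

The components of $g\in\mathcal M_n$ are unique: if their sum vanishes on $\mathcal X$, each is constant, and hence zero. Let $\mathcal M_{n,0}$ be the subspace on which $g_l=0$ for all $l>s$.

Let $\widetilde m$ minimize $\|Y-g\|_n$ over $\mathcal M_n$. The minimizer over $\mathcal M_{n,0}$ is the *oracle estimator*. The spline SCAD criterion of Xue (2009) is

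$$L(g)=\frac12\|Y-g\|_n^2+\sum_{l=1}^dp_{\lambda_n}(\|g_l\|_n),\qquad g\in\mathcal M_n.$$

Since $Y-\widetilde m$ is empirically orthogonal to $\mathcal M_n$,

$$L(g)=\frac12\|Y-\widetilde m\|_n^2+\frac12\|g-\widetilde m\|_n^2+\sum_{l=1}^dp_{\lambda_n}(\|g_l\|_n). \tag{3.1}$$

### 3.2. The penalty

Fix $a>2$, and let $\lambda_n>0$ be nonrandom. The SCAD penalty is given by $p_{\lambda_n}(0)=0$ and $p'_{\lambda_n}(t)=\min\{\lambda_n,(a\lambda_n-t)_+/(a-1)\}$ for $t>0$. Write $\bar p_n=(a+1)\lambda_n^2/2$. We use only its continuity and the facts

$$0\le p_{\lambda_n}\le\bar p_n,\qquad p_{\lambda_n}(t)=\lambda_nt\quad(0\le t\le\lambda_n),\qquad p_{\lambda_n}(t)=\bar p_n\quad(t\ge a\lambda_n). \tag{3.2}$$

## 4. Asymptotic Properties

We make the following assumptions, with constants that do not depend on $n$.

- **(C1)** $\mathbf X$ has a density $f$ with $0<b_1\le f\le b_2<\infty$ on $\mathcal X$.
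- **(C2)** $\operatorname{Var}(Y\mid\mathbf X)\le\sigma^2<\infty$.
- **(C3)** Each $\alpha_{l0}$ has a Lipschitz $p$th derivative. This holds if $\alpha_{l0}\in C^{p+1}[0,1]$.
- **(C4)** Every cell has length at least $\gamma h$, where $\gamma>0$. Moreover, $h\to0$ and $nh/\log n\to\infty$.

Let $\rho_n=(nh)^{-1/2}+h^{p+1}$. The first result gives the rate.

**Theorem 1.** *Assume* (C1)–(C4) *and $\lambda_n\to0$. With probability tending to one, $L$ attains its minimum on $\mathcal M_n$. Any sequence of global minimizers $\hat m_n=\sum_l\hat\alpha_l$ satisfies*

$$\|\hat m_n-m_0\|=O_p(\rho_n),\qquad \|\hat\alpha_l-\alpha_{l0}\|=O_p(\rho_n),\quad l=1,\dots,d.$$

A global minimizer is a local one, so this gives the conclusion of Theorem 2 of Xue (2009), together with the componentwise rates stated after it. The next result gives the conclusion of Theorem 3 there, whichever local minimizer with rate $\rho_n$ is chosen.

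**Theorem 2.** *Assume* (C1)–(C4), *$\lambda_n\to0$ and $\rho_n/\lambda_n\to0$. Let $\hat m_n=\sum_l\hat\alpha_l$ be, with probability tending to one, a local minimizer of $L$ on $\mathcal M_n$. Suppose that $\|\hat m_n-m_0\|=o_p(\lambda_n)$, as is the case for the minimizers in Theorem 1. Then, with probability tending to one, $\hat\alpha_l\equiv0$ for all $l>s$, $\hat\alpha_l\not\equiv0$ for all $l\le s$, and $\hat m_n$ equals the oracle estimator.*

- **Remark 1**: Xue's assumptions (A1)–(A4) are listed in an on-line supplement that we were unable to consult, so we have not compared the two lists word for word. Conditions (C1)–(C3) and the spacing condition in (C4) are the customary ones for the spline rate $\rho_n$; see Stone (1985) and Huang (1998). Our growth condition is weaker than the one used in the published proof, which needs a quantity bounded by $O_p[\{\log^2n/(nh)\}^{1/2}]$ to tend to zero. The conditions on $\lambda_n$ are the same as Xue's.

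## 5. Examples

Assume (C1)–(C3) and take equally spaced knots with a common mesh $h$.

First let $h\asymp n^{-1/(2p+3)}$ and $\lambda_n\asymp(nh)^{-1/2}\log n$, the orders used in Section 3.4 of Xue (2009). Both theorems apply, and the global minimizer converges at the optimal rate $n^{-(p+1)/(2p+3)}$.

At the other extreme, let $h\asymp n^{-1}\log^2n$ and $\lambda_n=(\log n)^{-1/2}$. Then $nh^2\to0$, and the bound quoted in Remark 1 does not tend to zero. Both theorems still apply, with $\rho_n\asymp1/\log n$.

## Appendix

We quote one result, the Jackson-type bound for splines (de Boor (2001, Chapter XII, Theorem 6)). If $\alpha^{(p)}$ is Lipschitz on $[0,1]$ with constant $M$, there is a $q\in\varphi_l$ with

$$\|\alpha-q\|_\infty\le c_pMh^{p+1}, \tag{A.1}$$

where $c_p$ depends only on $p$. Below, $|u|$ is the Euclidean norm of a vector $u$.

**Lemma 1.** *Let $\mathcal G$ be a nonrandom linear space of bounded measurable functions on $\mathcal X$, of dimension $D\ge1$. Suppose that $\|g\|_\infty^2\le K\|g\|^2$ for all $g\in\mathcal G$. Then, with probability at least $1-De^{-n/(8K)}$,*

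$$\|g\|^2\le8\|g\|_n^2\quad\text{for all }g\in\mathcal G.$$

**Proof.** Note that $K\ge1$. Let $v(\mathbf x)\in\mathbb R^D$ list the values at $\mathbf x$ of a basis of $\mathcal G$ that is orthonormal for $\|\cdot\|$. The hypothesis, applied to $g=v(\mathbf x)^Tv(\cdot)$, gives $|v(\mathbf x)|^2\le K$. Put

$$v_i=v(\mathbf X_i),\qquad T_i=I-\frac{v_iv_i^T}K,\qquad \bar T=\frac1n\sum_{i=1}^nT_i.$$

For every fixed $u\in\mathbb R^D$ we have $E(v_i^Tu)^2=|u|^2$, and

$$|T_iu|^2=|u|^2-\Big(2-\frac{|v_i|^2}K\Big)\frac{(v_i^Tu)^2}K\le|u|^2-\frac{(v_i^Tu)^2}K. \tag{A.2}$$

Let $r=\lceil n/2\rceil$. Draw $i_1,\dots,i_r$ uniformly from $\{1,\dots,n\}$, independently of each other and of the data. Starting from a fixed unit vector $u_0$, set $u_j=T_{i_j}u_{j-1}$.

Condition on $i_1,\dots,i_{j-1}$ and $\mathbf X_{i_1},\dots,\mathbf X_{i_{j-1}}$, which determine $u_{j-1}$. Since $j-1<n/2$, the index $i_j$ is new with probability at least $1/2$. In that case $\mathbf X_{i_j}$ has the law of $\mathbf X$. Hence the conditional mean of $(v_{i_j}^Tu_{j-1})^2$ is at least $|u_{j-1}|^2/2$. By (A.2) and induction on $j$,

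$$E|u_r|^2\le\Big(1-\frac1{2K}\Big)^r\le\theta^{2r},\qquad\text{where }\theta=1-\frac1{4K}.$$

Now condition on the whole sample instead. The matrices $T_{i_j}$ are then independent with mean $\bar T$, so $u_r$ has conditional mean $\bar T^ru_0$. Jensen's inequality gives $E|\bar T^ru_0|^2\le\theta^{2r}$. As $\bar T$ is symmetric, summing over the $D$ coordinate vectors $u_0$ yields

$$E\operatorname{tr}(\bar T^{2r})\le D\theta^{2r}.$$

If the asserted inequality fails, some $g=u^Tv$ with $|u|=1$ has $\|g\|_n^2<1/8$. Then $u^T\bar Tu=1-\|g\|_n^2/K>1-1/(8K)$. So $\bar T$ has an eigenvalue above $1-1/(8K)$, and

$$\operatorname{tr}(\bar T^{2r})\ge\Big(1-\frac1{8K}\Big)^{2r}\ge\theta^r.$$

By Markov's inequality, this has probability at most $D\theta^r\le De^{-n/(8K)}$. ∎

**Lemma 2.** *Under* (C1) *and* (C4) *there is a constant $\kappa$ such that, with probability tending to one,*

$$\|g\|\le3\|g\|_n\quad\text{and}\quad\sum_{l=1}^d\|g_l\|_n\le\kappa\|g\|\qquad\text{for all }g=\sum_{l=1}^dg_l\in\mathcal M_n. \tag{A.3}$$

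**Proof.** The nonrandom space $\mathcal G=\varphi_1+\dots+\varphi_d$ contains $\mathcal M_n$. There are at most $d/(\gamma h)$ cells, so $\dim\mathcal G=O(1/h)$. Write $g=\sum_lg_l\in\mathcal G$ as $c+\sum_l\bar g_l$, where $\bar g_l=g_l-\int_0^1g_l$ and $c$ is constant. These $d+1$ terms are orthogonal for Lebesgue measure on $\mathcal X$, so

$$c^2+\sum_l\int_0^1\bar g_l^2=\int_{\mathcal X}g^2\le\|g\|^2/b_1.$$

A polynomial $q$ of degree at most $p$ on an interval $J$ of length $|J|$ satisfies $\sup_Jq^2\le C_p|J|^{-1}\int_Jq^2$, where $C_p\ge1$ depends only on $p$. This follows by rescaling $J$ to $[0,1]$ and using the equivalence of norms in finite dimension. Summing over the cells $J$ of each coordinate gives, with $C=C_p/(\gamma b_1)$,

$$c^2+\sum_l\sum_J\sup_J\bar g_l^2\le\frac Ch\|g\|^2. \tag{A.4}$$

Both claims come from (A.4). With the Cauchy–Schwarz inequality it gives $\|g\|_\infty^2\le(d+1)Ch^{-1}\|g\|^2$. By (C4), $h^{-1}e^{-\eta nh}\to0$ for every $\eta>0$. So Lemma 1 proves the first claim.

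For the second, let $N_{lJ}$ count the observations whose $l$th coordinate lies in the cell $J$. It is binomial with success probability at most $b_2h$. Thus $Ee^{N_{lJ}}\le e^{2b_2nh}$, and Markov's inequality gives $P(N_{lJ}>3b_2nh)\le e^{-b_2nh}$. With probability tending to one, all $O(1/h)$ counts are therefore at most $3b_2nh$. For $g\in\mathcal M_n$ we have $\|g_l\|_n\le\|\bar g_l\|_n$, since $E_n(g_l)=0$. Hence

$$\sum_l\|g_l\|_n^2\le\sum_l\sum_J\frac{N_{lJ}}n\sup_J\bar g_l^2\le3b_2C\|g\|^2,$$

and we may take $\kappa=(3db_2C)^{1/2}$. ∎

**Lemma 3.** *Under* (C2)–(C4) *there is an $m^*=\sum_l\alpha_l^*\in\mathcal M_{n,0}$ such that*

$$\max_l\|\alpha_l^*-\alpha_{l0}\|_\infty=O_p(\rho_n),\qquad\delta_n:=\|\widetilde m-m^*\|_n=O_p(\rho_n).$$

*Moreover, $\|\alpha_l^*\|_n\to\|\alpha_{l0}\|$ in probability for each $l$.*

**Proof.** Choose $q_l\in\varphi_l$ approximating $\alpha_{l0}$ as in (A.1), with $q_l=0$ for $l>s$, and put $\alpha_l^*=q_l-E_n(q_l)$. The first bound holds because $E_n(q_l)=E_n(\alpha_{l0})+O(h^{p+1})$ and $E_n(\alpha_{l0})=O_p(n^{-1/2})$. With the law of large numbers, it also gives the last assertion.

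Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto the value vectors of $\mathcal M_n$, and let $\varepsilon=Y-m_0$. Then $\widetilde m-m^*=\Pi(m_0-m^*)+\Pi\varepsilon$, so $\delta_n\le\|m_0-m^*\|_\infty+\|\Pi\varepsilon\|_n$. Given the covariates, $\Pi$ is fixed and the errors are independent with mean zero. Therefore

$$E\big(\|\Pi\varepsilon\|_n^2\mid\mathbf X_1,\dots,\mathbf X_n\big)=\frac1n\sum_{i=1}^n\Pi_{ii}\operatorname{Var}(Y_i\mid\mathbf X_i)\le\frac{\sigma^2\dim\mathcal M_n}n=O\Big(\frac1{nh}\Big).$$

Markov's inequality gives the second bound. ∎

**Proof of Theorem 1.** Work on the event (A.3). There $\|\cdot\|_n$ is a norm on $\mathcal M_n$, so the continuous function $L$ tends to infinity at infinity and attains its minimum.

Let $\hat m_n$ be any global minimizer. The total penalty of $m^*$ is at most $s\bar p_n$. So $L(\hat m_n)\le L(m^*)$ and (3.1) give

$$\|\hat m_n-\widetilde m\|_n^2\le\delta_n^2+2\sum_{l\le s}\big\{\bar p_n-p_{\lambda_n}(\|\hat\alpha_l\|_n)\big\}. \tag{A.5}$$

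We use (A.5) twice. First, its right side is at most $\delta_n^2+2s\bar p_n=o_p(1)$, so $\|\hat m_n-m^*\|_n=o_p(1)$. By (A.3), $\sum_l\|\hat\alpha_l-\alpha_l^*\|_n\le3\kappa\|\hat m_n-m^*\|_n=o_p(1)$. Lemma 3 then shows that $\|\hat\alpha_l\|_n\to\|\alpha_{l0}\|>0$ in probability for $l\le s$.

Since $\lambda_n\to0$, these $s$ norms all exceed $a\lambda_n$ with probability tending to one. The sum in (A.5) is then zero by (3.2), and (A.5) now gives $\|\hat m_n-m^*\|_n\le2\delta_n$. By (A.3),

$$\|\hat m_n-m^*\|\le6\delta_n,\qquad\|\hat\alpha_l-\alpha_l^*\|\le3\|\hat\alpha_l-\alpha_l^*\|_n\le18\kappa\delta_n.$$

Both rates follow from Lemma 3 and the triangle inequality. ∎

**Proof of Theorem 2.** Lemma 3 and the hypotheses give $\delta_n=o_p(\lambda_n)$ and $\|\hat m_n-m^*\|=o_p(\lambda_n)$. By (A.3),

$$\|\hat m_n-m^*\|_n\le\sum_l\|\hat\alpha_l-\alpha_l^*\|_n=o_p(\lambda_n).$$

Recall that $\alpha_l^*=0$ for $l>s$, and that $\|\alpha_l^*\|_n$ has a positive limit in probability for $l\le s$. Hence, with probability tending to one, (A.3) holds, $\hat m_n$ is a local minimizer, and

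$$\|\hat m_n-\widetilde m\|_n\le\frac{\lambda_n}2,\qquad\|\hat\alpha_l\|_n<\lambda_n\quad(l>s),\qquad\|\hat\alpha_l\|_n>a\lambda_n\quad(l\le s). \tag{A.6}$$

Work on this event. Fix $l>s$ and put $w=\|\hat\alpha_l\|_n$. For $0<t\le1$, (3.1), (3.2) and the Cauchy–Schwarz inequality give

$$L(\hat m_n-t\hat\alpha_l)-L(\hat m_n)=-t\langle\hat m_n-\widetilde m,\hat\alpha_l\rangle_n+\frac{t^2w^2}2-t\lambda_nw\le\frac{tw}2(tw-\lambda_n).$$

If $w>0$, this is negative for every such $t$, contradicting local minimality. So $w=0$, and $\|\hat\alpha_l\|=0$ by (A.3). By continuity and (C1), $\hat\alpha_l\equiv0$.

Thus $\hat m_n\in\mathcal M_{n,0}$. By the last part of (A.6), its first $s$ components are nonzero, and the total penalty equals $s\bar p_n$ on a neighborhood of $\hat m_n$ in $\mathcal M_{n,0}$. So $\hat m_n$ is a local minimizer of the strictly convex function $\|Y-g\|_n^2$ on $\mathcal M_{n,0}$, and is therefore the oracle estimator. ∎

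## References

Ahlswede, R. and Winter, A. (2002). Strong converse for identification via quantum channels. *IEEE Trans. Inform. Theory* **48**, 569-579.

Broder, A. and Shamir, E. (1987). On the second eigenvalue of random regular graphs. In *28th Annual Symposium on Foundations of Computer Science*, 286-294.

Cohen, A., Davenport, M. A. and Leviatan, D. (2013). On the stability and accuracy of least squares approximations. *Found. Comput. Math.* **13**, 819-834.

de Boor, C. (2001). *A Practical Guide to Splines*, revised edition. Springer, New York.

Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *J. Amer. Statist. Assoc.* **96**, 1348-1360.

Huang, J. Z. (1998). Projection estimation in multiple regression with application to functional ANOVA models. *Ann. Statist.* **26**, 242-272.

Kim, Y., Choi, H. and Oh, H.-S. (2008). Smoothly clipped absolute deviation on high dimensions. *J. Amer. Statist. Assoc.* **103**, 1665-1673.

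Rudelson, M. (1999). Random vectors in the isotropic position. *J. Funct. Anal.* **164**, 60-72.

Stone, C. J. (1985). Additive regression and other nonparametric models. *Ann. Statist.* **13**, 689-705.

Strohmer, T. and Vershynin, R. (2009). A randomized Kaczmarz algorithm with exponential convergence. *J. Fourier Anal. Appl.* **15**, 262-278.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12**, 389-434.

Wahl, M. (2014). Variable selection in high-dimensional additive models based on norms of projections. arXiv:1406.0052.

Wang, L., Li, H. and Huang, J. Z. (2008). Variable selection in nonparametric varying-coefficient models for analysis of repeated measurements. *J. Amer. Statist. Assoc.* **103**, 1556-1569.

Xie, H. and Huang, J. (2009). SCAD-penalized regression in high-dimensional partially linear models. *Ann. Statist.* **37**, 673-696.

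Xue, L. (2009). Consistent variable selection in additive models. *Statist. Sinica* **19**, 1281-1296.

Xue, L. and Qu, A. (2012). Variable selection in high-dimensional varying-coefficient models with global optimality. *J. Mach. Learn. Res.* **13**, 1973-1998.
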